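# The Price of Technology Neutrality in Capacity Payments: A Sharp Bound for Small Suppliers under Risk Aversion and Market Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much consumers can gain when capacity payments differ by technology. The setting is the Stackelberg model of Bichuch, Hobbs and Song, in which suppliers with constant absolute risk aversion invest strategically ahead of a cost-based spot market. We assume log-concave load and no existing capacity, and compare pure equilibria by expected consumer cost at equal reliability. Suppose suppliers are small under a uniform payment, as measured by a size parameter $\epsilon$. Then any differentiated payments leave at least the fraction $(1-5\epsilon)\kappa(h)$ of the consumers' excess cost, where $h$ is an unrestricted concentration index. The function $\kappa$ is explicit: it tends to $3/4$ as $h\to0$ and equals $\log(1+h)/h$ for $h\ge1$. The bound holds for any number of technologies, and as $\epsilon\to0$ it is best possible for every $h$. When $h$ and $\epsilon$ are small, paying each technology a common amount plus half of its net cost of new entry is nearly optimal. For Gaussian load with a large mean and many suppliers, we characterize the limiting second-best mix and payments.

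**Keywords:** Electricity, Capacity Payment, Technology Neutrality, Market Power, Risk Aversion, Nash Equilibrium

**JEL Classification codes:** C72, L13, L94

**Highlights:**

- Sharp limit on consumer savings from differentiated payments, for small suppliers and log-concave load
- A nearly optimal payment rule for unconcentrated markets that contains no risk parameters
- Second-best screening curves in a large Gaussian market

## 1 Introduction

An energy price cap can leave generators without the revenue needed to meet a reliability standard. Many markets fill this gap with a payment per MW of capacity. If investors are competitive and risk-neutral, one payment common to all technologies supports the least-cost mix [9][19]. Such a payment is called *technology-neutral*. The case for it is less clear when investors have market power [5][14][15][20] or cannot hedge their risks [13].

Bichuch, Hobbs and Song [3] combined these imperfections in one model. A system operator (SO) announces a payment for each technology, risk-averse suppliers play a Nash game in capacity, and energy is priced by merit order. Their computations show that the best payments differ across technologies and even support technologies that are dominated in cost. The gain is limited, however. In their Table 3, differentiation removes about 15% of the gap between the consumer price under a uniform payment and the competitive price. They leave open when inefficient suppliers are worth supporting [3, Remark 5]. A regulator considering whether to give up neutrality needs to know how large the gain can be in general, and which payments obtain it.

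Related questions have been answered in other models. Fabra and Montero [6] compare neutral and technology-specific procurement through the trade-off between efficiency and rent extraction. Hwang and Mai [10] show that optimal tariffs on Cournot exporters offset half of their cost differences, and favoritism in oligopoly is studied further in [12]. Bergemann, Castro and Weintraub [2] prove that a uniform price earns at least half of a discriminating monopolist's profit when segment profits are concave with common support. The role of the net cost of new entry in capacity auctions is analyzed in [7]. We know of no earlier worst-case bound for the investment game of [3]. Its special difficulty is that the capacity mix determines the price distribution. A change in payments therefore changes the market power and the risk of every supplier.

We study this game with log-concave load and an SO that minimizes expected consumer cost at a fixed reliability level. The *loss* is the excess of that cost over the least possible system cost. We obtain three results.

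1. **The price of neutrality** (Theorems 3.7 and 3.8). Let $L$ be the loss at an equilibrium under a uniform payment, with size parameter $\epsilon$ and concentration index $h$ as in (4). Every pure equilibrium under any other payments has loss at least $(1-5\epsilon)\kappa(h)L$, where
$$\kappa(h):=\min_{0\le t\le1}\Big\{1-t+\frac{\log(1+ht^2)}{h}\Big\}.$$
As $\epsilon\to0$, no larger function of $h$ is valid. In that limit, differentiation can remove up to a quarter of the loss when $h\to0$, and almost all of it when $h\to\infty$.
2. **A payment rule** (Theorem 3.9). Paying a common amount plus half of each technology's net cost of new entry gives the least possible loss up to a factor $1+O(h+\epsilon)$, as $h,\epsilon\to0$.
3. **The Gaussian second best** (Theorem 3.10). With a large mean load and many identical suppliers of each efficient technology, the second-best mix solves a screening-curve problem with a modified load duration curve. Among technologies that are built, the limiting payments are single-peaked along the merit order.

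The limit $3/4$ is the reciprocal of the Roughgarden–Tardos ratio for affine congestion games [18], and our first step follows the variational argument of [4]. The growth rate $h/\log h$ of $1/\kappa(h)$ has a parallel for polynomial congestion costs [17]. Our decomposition of profits by price level resembles the upgrades approach of [11]. The new ingredients are two estimates. One bounds the system cost of reducing rents by reshaping the price distribution. The other shows that a uniform payment creates little more market power and risk per MW than the least-cost mix does.

Section 2 describes the model, and Section 3 contains the theorems. Section 4 gives examples and Section 5 concludes. All lemmas are proved in Appendix A.

## 2 Model Description

We write $a^+:=\max\{a,0\}$, $a\vee b:=\max\{a,b\}$ and $a\wedge b:=\min\{a,b\}$. A mark on a capacity vector carries over to the quantities derived from it. For example, $x^*$ and $L^*$ belong to $\boldsymbol K^*$.

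### 2.1 Load and Supply Dispatch

The load $D$ in a randomly drawn hour has a positive log-concave density $f$ on $\mathbb R$. Its duration curve is $S(z):=\mathbb P(D>z)$. Negative load means no consumption. The price cap is $M$.

Supplier $j=1,\dots,N$ has operating cost $G_j\in[0,M)$, hourly capacity cost $F_j$, and risk aversion $\gamma_j\in[0,\bar\gamma]$. It builds $K_j\ge0$, starting from no capacity. The supply curve is
$$x(g):=\sum_{j:\,G_j\le g}K_j,\qquad 0\le g<M.$$
The spot price $p$ is the least $g$ with $x(g)>D$, or $M$ if there is none. Hence $\mathbb P(p>g)=S(x(g))$.

### 2.2 Settlements and Profits

Supplier $j$ earns the energy margin $Y_j:=(p-G_j)^+$ and the capacity payment $C_j$ on each MW. It maximizes the certainty equivalent
$$v_j:=(C_j-F_j)K_j-\gamma_j^{-1}\log\mathbb E\big[e^{-\gamma_jK_jY_j}\big],$$
which means expected profit if $\gamma_j=0$. It takes account of the effect of $K_j$ on $p$. Define
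$$A(g):=\int_g^MS(x(s))\,ds,\qquad B(g):=\int_g^Mf(x(s))\,ds,\qquad b_j:=B(G_j)+\gamma_j\operatorname{Var}(Y_j).$$
Then $A(G_j)=\mathbb EY_j$, and $B(G_j)$ is the rate at which the supplier's own investment lowers this mean. Its *net cost of new entry* is $c_j:=F_j-A(G_j)$. Its expected profit per MW is $m_j:=C_j-c_j$, and total expected profit is $\Pi:=\sum_jm_jK_j$.

### 2.3 Bi-Level Decision Model

Fix a total capacity $X>0$, and hence the loss-of-load probability $\rho=S(X)$. Let $\mathcal K:=\{\boldsymbol K\ge\boldsymbol 0:\sum_jK_j=X\}$.

**Definition 1** (Outcomes). *An outcome is a pair $(\boldsymbol C,\boldsymbol K)\in\mathbb R^N\times\mathcal K$ such that each $K_j$ maximizes $v_j$ over $[0,\infty)$, given $\boldsymbol C$ and the other capacities. It is* neutral *if $C_j=\zeta$ for all $j$, and* half-cost *if $C_j=\zeta+c_j/2$ for all $j$, for some $\zeta\in\mathbb R$.*

In a half-cost outcome, $c_j$ is evaluated at the equilibrium. Payments do not respond to deviations.

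The expected cost of building and running the system is
$$W(\boldsymbol K):=\sum_jF_jK_j+\int_0^M\!\!\int_{x(g)}^XS(z)\,dz\,dg.$$
Let $\boldsymbol K^\circ$ minimize $W$ on $\mathcal K$. Consumers pay $W+\Pi$ in expectation, and unserved energy is fixed by $X$. The SO therefore seeks the outcome with the least loss
$$L:=W(\boldsymbol K)-W(\boldsymbol K^\circ)+\Pi\ \ge\ \Pi. \tag{1}$$

For $\boldsymbol K,\boldsymbol K^*\in\mathcal K$, subtracting the two system costs gives
$$W(\boldsymbol K^*)-W(\boldsymbol K)=\sum_jc_j(K_j^*-K_j)+\mathcal D(\boldsymbol K^*,\boldsymbol K), \tag{2}$$
where
$$\mathcal D(\boldsymbol K^*,\boldsymbol K):=\int_0^Md(x^*(g),x(g))\,dg,\qquad d(y,z):=\int_z^y\big(S(z)-S(s)\big)ds\ge0.$$
At a neutral outcome $c_j=\zeta-m_j$, so (2) becomes
$$W(\boldsymbol K^*)-W(\boldsymbol K^\circ)=L-\sum_jm_jK_j^*+\mathcal D(\boldsymbol K^*,\boldsymbol K). \tag{3}$$

**Remark 1.** The suppliers' game is that of [3] with a common discount rate and no existing capacity. Log-concavity includes stationary Gaussian load, but not every mixture of Gaussian loads over time. Our SO treats consumers as risk-neutral, whereas [3] also allows consumer risk aversion. We do not impose $0\le C_j<F_j$, so our lower bounds also hold under that restriction.

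### 2.4 Supplier Size and Concentration

Choose $\lambda>0$ such that $\log f$, $\log S$ and $\log(1-S)$ are $\lambda$-Lipschitz on $[0,X+1/\lambda]$. Every sufficiently large $\lambda$ qualifies. Put $\ell:=\max_{[0,X]}S(1-S)/f$ and $\nu:=\bar\gamma M$. For $\boldsymbol K\in\mathcal K$ with largest entry $\bar K$, define
$$\epsilon:=(\lambda+2\nu)(1+\nu\ell)\bar K,\qquad h:=\lambda(\lambda+2\nu)\bar KX. \tag{4}$$
With risk-neutral suppliers, $\epsilon=\lambda\bar K$ compares the largest supplier with the scale on which the load distribution varies. The index $h=\epsilon\lambda X$ can be large even when $\epsilon$ is small.

Since $f\le\lambda\min\{S,1-S\}$ on $[0,X]$, we have $\lambda\ell\ge1/2$. Therefore $\nu\bar K\le2\epsilon/5$.

## 3 Mathematical Results

### 3.1 Suppliers' Equilibrium

We first identify the expected profit per MW that a supplier requires in order to build a given amount.

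**Definition 2** (Required Margin). *For a supply curve $x$ and $y\ge0$, put $t=\gamma_jy$ and $Z=\mathbb E[e^{-tY_j}]$, with $Y_j$ determined by $x$. Define*
$$R_j(y;x):=\mathbb EY_j-\frac{\mathbb E[Y_je^{-tY_j}]}{Z}+\frac yZ\int_{G_j}^Me^{-t(g-G_j)}f(x(g))\,dg.$$

The first two terms form a risk premium, and the last is a markup. Differentiating $Z=1-t\int_{G_j}^Me^{-t(g-G_j)}S(x(g))\,dg$ gives
$$\partial v_j/\partial K_j=m_j-R_j(K_j;x). \tag{5}$$

**Lemma 3.1.** *The function $R_j(\cdot\,;x)$ is strictly increasing, and*
$$e^{-\nu y}\,yb_j\le R_j(y;x)\le e^{\nu y}\,yb_j.$$
*For $\boldsymbol K\in\mathcal K$ we also have $b_j\le(1+\nu\ell)B(G_j)$.*

**Lemma 3.2.** *Every outcome satisfies*
$$m_j^+=R_j(K_j;x)\quad\text{for all }j. \tag{6}$$
*Conversely, if $\boldsymbol K\in\mathcal K$ has $\epsilon\le1/4$ and (6) holds, then $(\boldsymbol C,\boldsymbol K)$ is an outcome. For the converse, the bounds defining $\lambda$ and $\ell$ are needed only at loads of at least $\min_j(x(G_j)-K_j)$.*

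These lemmas have two consequences that we use repeatedly. Identical suppliers with equal payments build equal amounts. Also, any $\boldsymbol K\in\mathcal K$ with $\epsilon\le1/4$ is supported by the payments $C_j=c_j+R_j(K_j;x)$.

**Theorem 3.3** (Existence). *Suppose every supplier belongs to a group of at least $n$ identical suppliers, where $n\ge4(\lambda+2\nu)(1+\nu\ell)X$. Then neutral and half-cost outcomes exist, and all of them have $\bar K\le X/n$.*

*Proof.* Let $\alpha\in\{0,1/2\}$. The map $\boldsymbol K\mapsto[(1-\alpha)c_j+R_j(K_j;x)]_j$ is continuous on $\mathcal K$. A variational inequality with a continuous map on a compact convex set has a solution [8]. Thus there are $\boldsymbol K\in\mathcal K$ and $\zeta$ with
$$(1-\alpha)c_j+R_j(K_j;x)\ge\zeta\quad\text{for all }j,$$
with equality when $K_j>0$. The payments $C_j=\zeta+\alpha c_j$ then satisfy (6). Under payments of this form, (6) forces identical suppliers to have equal capacities. Hence $\bar K\le X/n$ and $\epsilon\le1/4$, and Lemma 3.2 applies. □

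### 3.2 SO's Optimization

We compare a reference outcome $(\boldsymbol C,\boldsymbol K)$ with an arbitrary outcome $(\boldsymbol C^*,\boldsymbol K^*)$. The parameters $\bar K$, $\epsilon$ and $h$ always belong to the reference outcome. Suppliers in $\boldsymbol K^*$ may be of any size. Write $P:=\sum_jm_j^+K_j^*$.

Let $\eta$ be the convex function equal to $t^2$ on $[0,3]$ and to $6t-9$ on $[3,\infty)$. Define
$$\psi(t):=\frac{t\vee1}{h}\log\Big(1+\frac{h\,\eta(t)}{t\vee1}\Big),\qquad \tau_h:=1\wedge\Big(\frac{\log(1+h)}h+\frac1{1+h}\Big).$$

The main proof uses three lemmas. The first is a scalar inequality.

**Lemma 3.4.** *We have $\kappa(h)\le\tau_h$, and $\psi(t)\ge\tau_ht-(\tau_h-\kappa(h))$ for all $t\ge0$. If $h\le3/2$, then $\tau_h=1$.*

The SO can lower required margins by moving the steps of the supply curve to loads that seldom occur. The next lemma weighs that saving against its system cost.

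**Lemma 3.5.** *Let $\hat{\boldsymbol K}\in\mathcal K$ and $\theta>0$ satisfy $\theta m_j^+\le K_j\hat b_j$ for all $j$. Let $\tau,\upsilon\ge0$ satisfy $\psi(t)\ge\tau t-\upsilon$ for all $t\ge0$. Then*
$$\mathcal D(\boldsymbol K^*,\hat{\boldsymbol K})+\Pi^*\ge\theta e^{-6\nu\bar K}(\tau P-\upsilon\Pi).$$

By Lemma 3.1 and (6), we may take $\hat{\boldsymbol K}=\boldsymbol K$ and any $\theta\in(0,e^{-\nu\bar K}]$. The third lemma allows $\hat{\boldsymbol K}=\boldsymbol K^\circ$ as well.

**Lemma 3.6.** *At a neutral outcome, $(e^{-\nu\bar K}-2\epsilon)\,m_j^+\le K_jb_j^\circ$ for all $j$.*

**Theorem 3.7** (Price of Neutrality). *Let $(\boldsymbol C,\boldsymbol K)$ be a neutral outcome. Every outcome $(\boldsymbol C^*,\boldsymbol K^*)$ satisfies*
$$L^*\ge(1-5\epsilon)\,\kappa(h)\,L.$$
*If $\bar\gamma=0$, the factor $1-5\epsilon$ can be replaced by $1-2\epsilon$. If also $h\le3/2$, it can be replaced by $1$.*

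*Proof.* Write $\kappa=\kappa(h)$ and $\tau=\tau_h$. By (3),
$$L^*\ge L-P+\mathcal D(\boldsymbol K^*,\boldsymbol K)+\Pi^*. \tag{7}$$
Optimality of $\boldsymbol K^\circ$ gives $\sum_jc_j^\circ(K_j^*-K_j^\circ)\ge0$. Hence (2), expanded at $\boldsymbol K^\circ$, gives
$$L^*\ge\mathcal D(\boldsymbol K^*,\boldsymbol K^\circ)+\Pi^*. \tag{8}$$

Put $\theta=e^{-\nu\bar K}-2\epsilon$ and $\vartheta=\theta e^{-6\nu\bar K}$. Then
$$1\ge\vartheta\ge1-7\nu\bar K-2\epsilon\ge1-5\epsilon.$$
We show that $L^*\ge\vartheta\kappa L$, and may assume $\theta>0$. By Lemmas 3.4–3.6, the sum $\mathcal D+\Pi^*$ in each of (7) and (8) is at least $\vartheta(\tau P-(\tau-\kappa)\Pi)$. Average (7) and (8) with weights $\vartheta\tau$ and $1-\vartheta\tau$. The terms in $P$ cancel, leaving
$$L^*\ge\vartheta\tau L-\vartheta(\tau-\kappa)\Pi\ge\vartheta\kappa L,$$
since $\Pi\le L$. When $\bar\gamma=0$, we have $\vartheta=1-2\epsilon$.

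Finally, let $\bar\gamma=0$ and $h\le3/2$. Apply Lemma 3.5 with $\hat{\boldsymbol K}=\boldsymbol K$ and $\theta=\tau=1$. Then (7) alone gives $L^*\ge L-(1-\kappa)\Pi\ge\kappa L$. □

Neither the function $\kappa$ nor the linear order of the correction in $\epsilon$ can be improved.

**Theorem 3.8** (Sharpness). *The following hold with risk-neutral suppliers.*

1. *For every $h_0>0$ and $\rho\in(0,1/2)$, there is a sequence of markets with three technologies, each with a neutral outcome and a second outcome, such that $\epsilon\to0$, $h\to h_0$ and $L^*/L\to\kappa(h_0)$. Both outcomes have $0<C_j<F_j$. The limit is unchanged if $L$ is replaced by its infimum over all neutral outcomes.*
2. *For every $\epsilon\in(0,1)$, there is a sequence of markets, each with a neutral outcome having this $\epsilon$ and a second outcome, such that $h\to\infty$ and $L^*\le(1-\epsilon+o(1))\kappa(h)L$.*

*Proof.* Take $f(z)=\frac12e^{-|z-\mu|}$, so that $\lambda=1$. Here $R_j(y;x)=yB(G_j)$. Subscripts denote groups of identical suppliers, and $n$ is large.

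*Part 1.* Put $\mu=\sqrt{h_0n}$, $X=\mu+\log(1/(2\rho))$ and $M=1+1/n$. Groups 1 and 2 have operating cost $0$ and contain $n$ and $n^2$ suppliers. Group 3 has operating cost $1$ and contains $n$ suppliers. For every mix in $\mathcal K$,
$$B(0)=f(x(0))+\rho/n,\qquad B(1)=\rho/n.$$

Let $\boldsymbol K$ give the groups total capacities $\mu$, $0$ and $X-\mu$, shared equally within each group. Choose $F_j=1+A(G_j)-K_jB(G_j)$. Then (6) holds with $C_j=1$. Since $\epsilon=\mu/n\to0$, this is a neutral outcome, and $h\to h_0$. Applying (3) to $\boldsymbol K^\circ$ gives $\Pi\le L\le m_1X$. Both bounds tend to $h_0/2$, so $L\to h_0/2$.

Let $t$ attain the minimum defining $\kappa(h_0)$, and put $\delta=\log(1+h_0t^2)$. Let $\boldsymbol K^*$ give the groups
$$t(\mu-\delta),\qquad(1-t)(\mu-\delta),\qquad X-\mu+\delta,$$
again shared equally. All individual capacities tend to zero, so $C_j^*=c_j^*+K_j^*B^*(G_j)$ supports $\boldsymbol K^*$. We have
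$$\sum_jm_jK_j^*\to\frac{h_0t}2,\qquad\mathcal D(\boldsymbol K^*,\boldsymbol K)=\frac{\delta-1+e^{-\delta}}2,\qquad\Pi^*\to\frac{h_0t^2e^{-\delta}}2.$$
By (3), $L^*\to(h_0(1-t)+\delta)/2=\kappa(h_0)h_0/2$.

In both outcomes $F_j-C_j=A(G_j)-K_jB(G_j)>0$, because $B\le A$ and $K_j<1$. Also $C_j^*\ge1/2-o(1)$.

Now let $\tilde{\boldsymbol K}$ belong to any neutral outcome. Its entries are at most $X/n$, so its positive margins tend to zero. Moreover,
$$\tilde m_1-\tilde m_2=m_1,\qquad\tilde m_1-\tilde m_3=S(\tilde x(0))-\tfrac12+o(1).$$
If $\tilde x(0)=X$, then $\tilde m_1>0\ge\tilde m_3$, contradicting $\rho<1/2$. The case $\tilde x(0)=0$ gives the opposite contradiction. Hence groups 1 and 3 both build, and $\tilde x(0)-\mu\to0$.

If group 2 builds, then $\tilde m_1>m_1$. Otherwise $\tilde m_1=\tilde B(0)\tilde x(0)/n=(1+o(1))m_1$. In either case, (3) with reference $\tilde{\boldsymbol K}$ gives
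$$\tilde L\ge\tilde m_1\mu-\mathcal D(\boldsymbol K,\tilde{\boldsymbol K})\ge h_0/2-o(1).$$

*Part 2.* Put $\mu=n\epsilon-1$, $X=n\epsilon+\log n$ and $M=2$. Then $s:=S(n\epsilon)=1/(2e)$ and $\rho=s/n$. Take two groups of $n$ suppliers, with operating costs $0$ and $1$. Individual capacities are $(\epsilon,(\log n)/n)$ in $\boldsymbol K$ and $(X/n,0)$ in $\boldsymbol K^*$. Define $F_j$, $C_j$ and $C_j^*$ by the formulas of Part 1.

Every unilateral deviation keeps the supply curve above $\mu$, where $f=S$ is exponential. In either profile, a supplier with assigned capacity $k<1$ that builds $y$ earns a positive multiple of $y(e^{k-y}-1+k)$. This is maximized at $y=k$, so both profiles give outcomes.

We have $h\sim n\epsilon^2$, $L\ge\Pi\ge sn\epsilon^2$ and $\Pi^*=2\rho X^2/n=O(1)$. Also $F_1-F_2=s(1-\epsilon)+O(1/n)<s$, so $x^\circ(0)\ge n\epsilon$. Hence $W(\boldsymbol K^*)-W(\boldsymbol K^\circ)\le(F_1-F_2)\log n$. The claim follows from $\kappa(h)\sim(\log n)/(n\epsilon^2)$. □

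In an unconcentrated market, a simple rule comes close to the second best.

**Theorem 3.9** (Half-Cost Rule). *Let $(\boldsymbol C,\boldsymbol K)$ be a half-cost outcome with $\Gamma:=(1+3h)e^{7\nu\bar K}\le2$. Every outcome $(\boldsymbol C^*,\boldsymbol K^*)$ satisfies*
$$L^*\ge L-(\Gamma-1)\Pi\ge(2-\Gamma)L.$$

*Proof.* We have $\eta(t)\le6t$, and $\log(1+u)\ge u/(1+u/2)$ for $u\ge0$. Using the tangent to $\eta$ at $\Gamma$,
$$\psi(t)\ge\frac{\eta(t)}{1+3h}\ge\frac{2\Gamma t-\Gamma^2}{1+3h}.$$
Lemma 3.5 with $\hat{\boldsymbol K}=\boldsymbol K$ and $\theta=e^{-\nu\bar K}$ gives $\mathcal D(\boldsymbol K^*,\boldsymbol K)+\Pi^*\ge2P-\Gamma\Pi$. At a half-cost outcome, $c_j=2\zeta-2m_j$. Thus (2) gives
$$L^*\ge L+\Pi-2P+\mathcal D(\boldsymbol K^*,\boldsymbol K)+\Pi^*\ge L-(\Gamma-1)\Pi.\qquad\square$$

In the setting of Theorem 3.3, both $\Gamma-1$ and $\Pi$ are $O(1/n)$. The rule is then within $O(1/n^2)$ of the second-best cost, with a constant depending only on $f$, $X$, $M$ and $\bar\gamma$. Risk aversion affects the equilibrium values of $\zeta$ and $c_j$, but it does not appear in the rule. Suppliers with the same costs receive the same payment even if their risk attitudes differ.

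### 3.3 The Second Best under Gaussian Load

We next solve the SO's problem in a limit where reshaping the price distribution matters to leading order.

There are $T\ge2$ technologies with $G_1<\dots<G_T<G_{T+1}:=M$. Each has $n$ identical suppliers and a single payment. Put $\Delta_l:=G_{l+1}-G_l$, and let $\alpha_l:=(F_l-F_{l+1})/\Delta_l$ for $l<T$. We assume
$$1>\alpha_1>\dots>\alpha_{T-1}>\rho,$$
so that every technology belongs to the least-cost mix when the mean load is large.

Measure capacity in standard deviations of load. Let $D\sim\mathcal N(\mu_n,1)$ with $\mu_n>0$ and $\mu_n^2/n\to H\in(0,\infty)$. Costs, risk aversions and $\rho$ stay fixed. Write $\phi$ and $\bar\Phi$ for the standard normal density and tail. A mix is described by $z_l:=x(G_l)-\mu_n$, with $z_T=z_\rho:=\bar\Phi^{-1}(\rho)$. The least-cost mix solves $\alpha_l=\bar\Phi(z_l)$.

**Theorem 3.10** (Second-Best Screening Curves). *For large $n$, a loss-minimizing outcome exists. Along any sequence of such outcomes, $\boldsymbol z$ is bounded. Pass to a subsequence with limit $\boldsymbol z$, and put*
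$$\pi:=G_1+\sum_{l=1}^T\Delta_l\bar\Phi(z_l),\qquad w_l:=\gamma_1(G_l+G_{l+1}-2\pi).$$
*For each $l<T$, the point $z_l$ minimizes*
$$\Psi_l(z):=\alpha_lz+\int_z^{z_\rho}\bar\Phi(s)\,ds+H\phi(z)+Hw_l\bar\Phi(z)$$
*over $z\le z_\rho$. If $z_l<z_\rho$, then*
$$\alpha_l=\bar\Phi(z_l)+H\phi(z_l)(z_l+w_l),\qquad C_l-C_{l+1}\to H\Delta_l\phi(z_l)(z_l+w_l). \tag{9}$$
*Among technologies with nonvanishing capacity, the limiting payments are single-peaked in $l$.*

*Proof.* Up to a term depending only on $n$,
$$W=\sum_{l<T}\Delta_l\Big(\alpha_lz_l+\int_{z_l}^{z_\rho}\bar\Phi(s)\,ds\Big).$$
Each summand is bounded below and tends to infinity as $z_l\to-\infty$. By (6), $\Pi$ is a nonnegative continuous function of $\boldsymbol z$ at outcomes.

Fix a compact set of ordered vectors $\boldsymbol z$. On this set $\bar K\to0$ uniformly, and the local constants $\lambda,\ell$ of Lemma 3.2 can be chosen independently of $n$. So every vector in the set is supported by some payments when $n$ is large. The sum of squared individual capacities tends to $H$ for technology 1 and to zero for the others. Lemma 3.1 gives, uniformly on the set,
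$$\Pi\to H\Big(\sum_{l=1}^T\Delta_l\phi(z_l)+\gamma_1\operatorname{Var}(Y_1)\Big).$$
The growth of $W$ confines the minimization to one compact set for all large $n$. Hence minimizers exist, and each limit point minimizes the limit of $W+\Pi$.

At such a point, replace $\operatorname{Var}(Y_1)$ by
$$\mathbb E(G_1+Y_1-\pi)^2=(G_1-\pi)^2+\sum_{l=1}^T\Delta_l(G_l+G_{l+1}-2\pi)\bar\Phi(z_l),$$
with $\pi$ held fixed. This bounds the variance from above for every mix, with equality at the limit point. That point therefore minimizes $\sum_{l<T}\Delta_l\Psi_l(z_l)$ over ordered vectors.

We have $(\Psi_l-\Psi_{l+1})'=\alpha_l-\alpha_{l+1}+H(w_{l+1}-w_l)\phi>0$. Thus separate minimizers of the $\Psi_l$ are automatically ordered, and they are strictly ordered below $z_\rho$. So each $z_l$ minimizes $\Psi_l$.

If $z_l<z_\rho$, the condition $\Psi_l'(z_l)=0$ is the first equation in (9). Technologies $l$ and $l+1$ both build, and their margins tend to zero. Hence $C_l-C_{l+1}\to\Delta_l(\alpha_l-\bar\Phi(z_l))$. Finally, $z_l+w_l$ is nondecreasing in $l$, so these differences change sign at most once, from negative to positive. □

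The first equation in (9) is the screening-curve condition with a *virtual* load duration curve, in the spirit of the virtual values of [16]. The parameter $H$ is the limit of the Herfindahl index of capacity divided by the squared coefficient of variation of load.

## 4 Numerical Examples

### 4.1 Size of the Gain

For $h\ge1$, the minimum defining $\kappa(h)$ is at $t=1$, so $\kappa(h)=\log(1+h)/h$. For $h<1$ it is at $t=1/(1+\sqrt{1-h})$, and $\kappa(h)=1-t+\log(2t)/h$.

| $h$ | $\to0$ | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|---|
| $1-\kappa(h)$ | 25% | 26.9% | 30.7% | 45.1% | 76.0% | 95.4% |

Table 1: Largest Share of the Loss That Differentiation Can Remove as $\epsilon\to0$

The parameters in (4) are conservative, because $\lambda$ is set by the tails of the load. For Gaussian load whose standard deviation $\sigma$ is one sixth of its mean, $\lambda\ge6/\sigma$. Theorem 3.7 is then informative only if $\bar K<\sigma/12$. In particular, it does not cover the five-supplier example of [3].

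### 4.2 Dominated Technologies

Take any admissible load and two groups with the same operating cost and risk aversion. Group 1 has $n$ suppliers and group 2 has $n^2$. The supply curve is the same for all mixes, so there is one required-margin function $R(y)$. Set $F_2=F_1+R(X/n)$, which makes technology 2 strictly dominated.

For large $n$, the neutral outcome uses only group 1, and $L=XR(X/n)$. Payments that split capacity equally between the groups give
$$L^*=\frac X2\Big[R\Big(\frac Xn\Big)+R\Big(\frac X{2n}\Big)+R\Big(\frac X{2n^2}\Big)\Big].$$
By Lemma 3.1, $L^*/L\to3/4$. Thus supporting a dominated technology can attain the full saving of one quarter, for every admissible load and any common risk aversion.

Theorem 3.9 also indicates when to support such a technology in an unconcentrated market, which addresses the question in [3, Remark 5]. At a half-cost outcome, supplier $j$ builds exactly when $c_j<2\zeta$. If $j$ has the same operating cost as an active supplier $i$, this condition is $F_j-F_i<2m_i$: its cost disadvantage must be less than twice its rival's margin. Adding any number of suppliers with $c_j\ge2\zeta$ and $\gamma_j\le\bar\gamma$ preserves the half-cost outcome. No payments to the enlarged market can then save more than $(\Gamma-1)\Pi$.

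### 4.3 A Threshold under Gaussian Load

In Theorem 3.10, take two risk-neutral technologies with $\alpha_1=1/2$. The least-cost mix is $z_1=0$, and
$$\Psi_1''(z)=\phi(z)(1-H+Hz^2).$$
For $H\le1$, this mix is also second-best in the limit. For $H>1$ it becomes a local maximum of consumer cost. The SO then moves the price step a distance $z_H>0$ from the mean load, where $\frac12-\bar\Phi(z_H)=Hz_H\phi(z_H)$.

Table 2 reports the saving relative to supporting the least-cost mix. It excludes the scarcity rent $H\Delta_2\phi(z_\rho)$, which is the same for both mixes.

| $H$ | $\le1$ | 1.41 | 4.42 | 37.5 |
|---|---|---|---|---|
| $z_H$ | 0 | 1 | 2 | 3 |
| Share of loss removed | 0% | 6.6% | 51.9% | 91.5% |

Table 2: Limiting Second-Best Mix with Two Technologies

## 5 Conclusions

Differentiated payments can help consumers in two ways. They can spread capacity over more suppliers, including inefficient ones. They can also move the steps of the supply curve away from likely loads, which lowers markups and price risk. For small suppliers and log-concave load, $1-\kappa(h)$ is the exact limit on the share of the loss that both effects together can remove. In an unconcentrated market this limit is one quarter, and the half-cost rule is nearly optimal. When $h$ is large, neutrality can multiply the loss by a factor of order $h/\log h$.

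Our bounds apply to every pure equilibrium with the given reliability. As in [3], the constructive results assume that the SO can select among equilibria. The sharp bound for markets with a few large suppliers remains open, and Theorem 3.8 shows that it must differ from $\kappa(h)$. Consumer risk aversion and existing capacity are also left for future work.

## Appendix A Proofs of Lemmas

*Proof (Lemma 3.1).* If $\gamma_j=0$, then $R_j=yB(G_j)$ and all claims are immediate. Let $\gamma_j>0$ and $t=\gamma_jy$.

The risk premium equals $\int_0^t\operatorname{Var}_s(Y_j)\,ds$, where $\operatorname{Var}_s$ is taken under the tilted density $e^{-sY_j}/\mathbb Ee^{-sY_j}$. It is strictly increasing in $t$, since $Y_j$ is not constant.

For $t>0$,
$$Z=t\int_{G_j}^\infty e^{-t(g-G_j)}\,\mathbb P(p\le g)\,dg. \tag{10}$$
Define $r(g)=f(x(g))/(1-S(x(g)))$ for $g<M$ and $r(g)=0$ for $g\ge M$. By (10), the markup is $\gamma_j^{-1}$ times the mean of $r$ under the density proportional to $e^{-tg}\mathbb P(p\le g)$ on $[G_j,\infty)$. A log-concave density has a log-concave distribution function [1], so $r$ is nonincreasing. The derivative of this mean in $t$ is $-\operatorname{Cov}(r(g),g)\ge0$. This proves monotonicity.

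For $s\le t$, the tilted density lies in $[e^{-\nu y},e^{\nu y}]$. So does $e^{-t(g-G_j)}/Z$ for $g\in[G_j,M]$. Since a variance is the least mean squared deviation from a constant, the two-sided bound follows.

Finally, $Y_j=\int_{G_j}^M\mathbb I_{\{p>g\}}\,dg$. By Cauchy–Schwarz,
$$\operatorname{Var}(Y_j)\le M\int_{G_j}^MS(x(g))\big(1-S(x(g))\big)\,dg\le M\ell B(G_j).\qquad\square$$

*Proof (Lemma 3.2).* Necessity follows from (5), because $R_j(0;x)=0$ and $R_j(y;x)>0$ for $y>0$.

For the converse, we first bound the effect of shifting the supply curve on $[G_j,M)$. Writing $Y_j$ and $e^{-tY_j}$ as integrals of indicators gives
$$ZR_j(y;x)=y\int_{G_j}^Me^{-t(g-G_j)}\Big[f(x(g))+\gamma_j\int_{G_j}^MS(x(g\vee s))\big(1-S(x(g\wedge s))\big)ds\Big]dg.$$
Consider a shift by $\delta\ge0$ within the range where $\lambda$ applies. It multiplies $f$ and $S$ by at least $e^{-\lambda\delta}$, and $1-S$ by a factor in $[1,e^{\lambda\delta}]$. By (10), it multiplies $Z$ by at most $e^{\lambda\delta}$. Therefore
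$$R_j(y;x+\delta)\ge e^{-2\lambda\delta}R_j(y;x). \tag{11}$$

If $K_j=0$, then $m_j\le0$. Investment only lowers $m_j$, so (5) is nonpositive at every capacity.

Suppose $K_j>0$, and write $m=m_j$ and $B=B(G_j)$. By Lemma 3.1,
$$2\lambda e^{2\lambda\bar K}m\le2\epsilon e^{2\epsilon}B\le B. \tag{12}$$
An increase of $K_j$ by $\delta\le1/\lambda$ lowers the margin by at least $B(1-e^{-\lambda\delta})/\lambda$. A decrease by $\delta\le K_j$ raises it by at least that amount. Combining (5), (11), (12) and the monotonicity of $R_j$, we obtain in these two cases
$$v_j'(K_j+\delta)\le(1-e^{-\lambda\delta})(2m-B/\lambda)\le0,$$
$$v_j'(K_j-\delta)\ge(1-e^{-\lambda\delta})(B/\lambda-2e^{2\lambda\delta}m)\ge0.$$
After an increase larger than $1/\lambda$, the margin is at most $m-B(1-e^{-1})/\lambda<0$, so $v_j'<0$. Thus $K_j$ is a global maximizer. Only loads in $[x(G_j)-K_j,\,X+1/\lambda]$ were used. □

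*Proof (Lemma 3.4).* Put $\varphi(t)=t\log(1+ht)/h$. This function is convex, and $\tau_h=1\wedge\varphi'(1)$. Also $\kappa(h)\le\varphi(1)\le\tau_h$. We must show that $\psi(t)\ge\kappa(h)+\tau_h(t-1)$.

- Let $t\le1$. If $\tau_h=1$, the claim is the definition of $\kappa$. Otherwise $\tau_h=\varphi'(1)$, and concavity of the logarithm gives $\psi(t)\ge\varphi(t)\ge\varphi(1)+\tau_h(t-1)$.
- Let $1\le t\le3$. Then $\psi(t)=\varphi(t)\ge\varphi(1)+\varphi'(1)(t-1)$, which suffices.
- Let $t\ge3$. Then $\eta(t)\ge3t$, so $\psi(t)\ge t\log(1+3h)/h$. Apply $\log(1+2u)\ge u$, valid on $[0,1]$, with $u=h/(1+h)$. This gives $\log(1+3h)/h\ge\varphi'(1)$, and hence $\psi(t)\ge\tau_ht$.

Finally, $\varphi'(1)$ decreases in $h$ and exceeds $1.01$ at $h=3/2$. □

*Proof (Lemma 3.5).* *Step 1: truncation.* Put $q_j=K_j^*(K_j^*\wedge6\bar K)$. By (6) and Lemma 3.1,
$$\Pi^*\ge\sum_jK_j^*R_j(K_j^*\wedge6\bar K;x^*)\ge e^{-6\nu\bar K}\sum_jq_jb_j^*. \tag{13}$$

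*Step 2: separation by price level.* Let $(\varphi_1,\varphi_2,\varphi_3)=(f,S,1-S)$ and $\pi_j=G_j+A^*(G_j)\in[G_j,M]$. For $g\ge G_j$, define
$$a_{1j}(g)=1,\qquad a_{2j}(g)=2\gamma_j(g-\pi_j)^+,\qquad a_{3j}(g)=2\gamma_j(\pi_j-g)^+,$$
and set all three to zero for $g<G_j$. They are bounded by $\bar a_1=1$, $\bar a_2=2\bar\gamma g$ and $\bar a_3=2\bar\gamma(M-g)$. For any supply curve $x$,
$$\int_0^M\sum_ia_{ij}(g)\varphi_i(x(g))\,dg=B(G_j)+\gamma_j\,\mathbb E(G_j+Y_j-\pi_j)^2.$$
At $x^*$ this equals $b_j^*$. Denote its value at $\hat x$ by $\tilde b_j$, and note that $\tilde b_j\ge\hat b_j$.

*Step 3: the cost of moving one level.* Fix $g$, and write $y=x^*(g)$ and $z=\hat x(g)$. Put $r_i=1\wedge(\varphi_i(y)/\varphi_i(z))$. Let $\omega(r)=r-1-\log r$, which is nonnegative and decreasing on $(0,1]$. With $\delta=|y-z|$,
$$d(y,z)\ge f(z)\int_0^\delta(\delta-s)e^{-\lambda s}ds=\frac{f(z)\,\omega(e^{-\lambda\delta})}{\lambda^2}\ge\frac{f(z)\,\omega(r_1)}{\lambda^2}.$$
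If $y>z$, the bound $f\le\lambda S$ gives
$$d(y,z)\ge\int_z^y\big(S(z)-S(s)\big)\frac{f(s)}{\lambda S(s)}\,ds=\frac{S(z)\,\omega(r_2)}\lambda.$$
If $y\le z$, this bound is trivial because $r_2=1$. Symmetrically, $d(y,z)\ge(1-S(z))\omega(r_3)/\lambda$. Since $\lambda^2\bar a_1+\lambda\bar a_2+\lambda\bar a_3=h/(\bar KX)$, the three bounds combine to give
$$d(y,z)\ge\frac{\bar KX}h\sum_i\bar a_i\varphi_i(z)\,\omega(r_i). \tag{14}$$

*Step 4: aggregation over suppliers.* We claim that for $k_j\in[0,K_j]$, $w_j\in[0,1]$ and $r\in(0,1]$,
$$\frac{\bar KX}h\,\omega(r)+r\sum_jw_jq_j\ge\sum_jw_j\big(\tau k_jK_j^*-\upsilon k_j^2\big). \tag{15}$$
Put $Q=\sum_jw_jk_j^2$. If $Q=0$, the right side is zero. Otherwise put $t=\sum_jw_jk_jK_j^*/Q$. Both $Q$ and $Qt$ are at most $\bar KX$.

Since $\eta(s)\le s^2\wedge6s$, we have $q_j\ge k_j^2\eta(K_j^*/k_j)$ whenever $k_j>0$. Jensen's inequality then gives $\sum_jw_jq_j\ge Q\eta(t)$.

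For $a>0$ and $b\ge0$, the minimum of $a\omega(r)+br$ over $r>0$ is $a\log(1+b/a)$. Take $a=Q(t\vee1)/h$ and $b=Q\eta(t)$. The left side of (15) is then at least $Q\psi(t)\ge Q(\tau t-\upsilon)$, which proves the claim.

*Step 5: integration.* Choose $k_j=\theta m_j^+/\tilde b_j\le K_j$. For each $i$ with $\bar a_i>0$, apply (15) with $w_j=a_{ij}/\bar a_i$ and $r=r_i$, and multiply by $\bar a_i\varphi_i(z)$. Sum over $i$, use (14) and $r_i\varphi_i(z)\le\varphi_i(y)$, and integrate over $g$. This gives
$$\mathcal D(\boldsymbol K^*,\hat{\boldsymbol K})+\sum_jq_jb_j^*\ge\sum_j\tilde b_j\big(\tau k_jK_j^*-\upsilon k_j^2\big)\ge\theta(\tau P-\upsilon\Pi).$$
The lemma follows from (13) and $\mathcal D\ge0$. □

*Proof (Lemma 3.6).* By optimality of $\boldsymbol K^\circ$, there is $\zeta^\circ$ with $c_j^\circ\ge\zeta^\circ$ for all $j$, and with equality when $K_j^\circ>0$. Define the continuous piecewise linear function
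$$u(g):=A(g)-A^\circ(g)+\zeta-\zeta^\circ.$$
Then $u'=S(x^\circ)-S(x)$ and $u(G_j)=m_j+c_j^\circ-\zeta^\circ$. Put $\beta=\max_jm_j/B^\circ(G_j)>0$.

*Step 1: $u\ge0$.* The function $u$ is positive at every operating cost used by $\boldsymbol K$. Between consecutive such costs, $x$ is constant, so $u$ is concave. Below the first, $x=0$ and $u'\le0$. Above the last, $x=X$ and $u'\ge0$. Hence $u\ge0$ everywhere.

*Step 2: oscillation.* Let $g^+$ be the largest operating cost used by $\boldsymbol K^\circ$. At every cost used by $\boldsymbol K^\circ$, we have $u(G_j)=m_j\le\beta B^\circ(G_j)$. Between consecutive such costs, $u$ is convex and $B^\circ$ is affine. Below the first, $u$ is nondecreasing and $B^\circ$ is decreasing. Thus $u\le\beta B^\circ$ on $[0,g^+]$.

On $[g^+,M]$, the function $u$ is convex and nonincreasing, and $B^\circ$ is affine. Comparing endpoints gives $0\le u-u(M)\le\beta B^\circ$ there. Together with Step 1, these bounds yield
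$$\max_{[g,M]}u-\min_{[g,M]}u\le\beta B^\circ(g)\quad\text{for every }g. \tag{16}$$

*Step 3: comparison of $b_j$ and $b_j^\circ$.* Let $\xi$ be the right derivative of $-\log f$. It is nondecreasing, and $|\xi|\le\lambda$ on $[0,X]$. For $y,z\in[0,X]$ in either order,
$$f(y)-f(z)=-\int_z^y\xi(s)f(s)\,ds\le\xi(z)\big(S(y)-S(z)\big).$$
Also $\operatorname{Var}(Y_j)\le\mathbb E(Y_j-A^\circ(G_j))^2$. These two inequalities give
$$b_j-b_j^\circ\le-\int_{G_j}^M\chi(g)u'(g)\,dg,\qquad\chi(g):=\xi(x^\circ(g))+2\gamma_j\big(g-G_j-A^\circ(G_j)\big).$$
The function $\chi$ is nondecreasing, with $|\chi|\le\lambda+2\nu$. It is therefore, almost everywhere, an average of the step functions $(\lambda+2\nu)\operatorname{sign}(g-s)$ with $s\in[G_j,M]$. Integrating each step function against $-u'$ and using (16),
$$b_j-b_j^\circ\le2(\lambda+2\nu)\beta B^\circ(G_j).$$
The same argument without the variance term gives this bound for $B(G_j)-B^\circ(G_j)$. With $\Theta=1+2(\lambda+2\nu)\beta$, we obtain
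$$b_j\le\Theta b_j^\circ,\qquad B(G_j)\le\Theta B^\circ(G_j).$$

*Step 4: bounding $\Theta$.* By Lemma 3.1,
$$m_j^+\le e^{\nu\bar K}\bar K(1+\nu\ell)\,\Theta B^\circ(G_j).$$
The definition of $\beta$ then gives $\Theta\le1+2\epsilon e^{\nu\bar K}\Theta$. Equivalently, $e^{-\nu\bar K}/\Theta\ge e^{-\nu\bar K}-2\epsilon$. Since $m_j^+\le e^{\nu\bar K}K_jb_j\le e^{\nu\bar K}\Theta K_jb_j^\circ$, the lemma follows. □
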